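\documentclass[reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{Theo}{Theorem}
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{remark}
\newtheorem{remm}{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\CK{\mathcal{K}}
\def\CM{\mathcal{M}}
\def\Span{\mathrm{span}}

\begin{document}

\title{Counting the backfitting sweeps in partially linear models with periodic exogenous variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Brossat, Oppenheim and Viano fit a partially linear autoregression with a noisy periodic input by $C\ln n$ backfitting sweeps. We determine how far this number can be lowered when the order and the period grow with the sample size $n$. The models are uniformly stable and of order $n^{o(1)}$, the noises are bounded, the input noise has a positive Lipschitz density on a compact interval, and the kernel is nonnegative. Let $N\to\infty$ be the smaller of the bounds on the order and on the period. Among schemes which start from zero and combine the sweeps linearly, the worst-case number of sweeps needed to come within $n^{-r}$ of the backfitting estimator is equivalent to
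$$
\min\Big\{N,\ \frac{r\ln n}{2\ln\ln n-\ln\ln N}\Big\}.
$$
The lower bound comes from explicit seasonal patterns. The upper bound is attained without knowing the period.
\begin{center}
\textbf{R\'esum\'e}
\end{center}
Pour des autor\'egressions partiellement lin\'eaires uniform\'ement stables, d'ordre $n^{o(1)}$ et \`a entr\'ee p\'eriodique bruit\'ee, on donne, sous des hypoth\`eses de r\'egularit\'e, un \'equivalent du nombre d'it\'erations que demande dans le pire des cas la meilleure acc\'el\'eration lin\'eaire du backfitting.
\end{abstract}

\vskip .5cm

{\bf keywords:} backfitting, Krylov spaces, lower bounds, periodically correlated processes, semiparametric regression, superlinear convergence.

\section{Introduction}

The object of this paper is the model
\begin{equation}\label{model}
X_t=\sum_{j=1}^pa_jX_{t-j}+b(e_t)+\sigma(e_t)\varepsilon_t,\qquad e_t=s_t+\eta_t,\qquad t\in\Z,
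\end{equation}
where $(s_t)$ is deterministic with an unknown period $T$, and $(\eta_t)$, $(\varepsilon_t)$ are white noises. One may think of $X_t$ as an electric load and of $e_t$ as a temperature, as in \cite{Eng}.

Brossat, Oppenheim and Viano \cite{BOV} estimate $\theta=(a_1,\ldots,a_p)^\top$ and $b$ by alternating a kernel smoothing and a least squares fit. We call one such pair of steps a \emph{sweep}. For a fixed model, their error bound after $k$ sweeps is the sum of a statistical term and of a term $O(\beta^k)$ with $\beta<1$. They accordingly stop after $C\ln n$ sweeps (Theorem 2 and Corollary 4 of \cite{BOV}). In Question 2 of their Section 5, they ask whether one sweep could be enough, and how the dependence structure determines a good value of $k$. They also stress that $p$ is large in their application.

We answer this question in the worst case, when $p$ and $T$ may grow with $n$. Suppose that $p\le\bar p=n^{o(1)}$, that $T\le\bar T$, and that $N=\min(\bar p,\bar T)\to\infty$. Under the hypotheses of Section \ref{hyp}, the plain iteration needs of the order of $\bar p\ln n$ sweeps to reach the accuracy $n^{-r}$. If the results of the sweeps may be combined linearly, starting from zero, the optimal number is equivalent to
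\begin{equation}\label{kn}
k_n=\min\Big\{N,\ \frac{r\ln n}{2\ln\ln n-\ln\ln N}\Big\}.
\end{equation}

The explanation is spectral. Whatever the seasonal pattern, the $j$-th eigenvalue of the population backfitting matrix is at most a constant times
\begin{equation}\label{Psi}
\Psi_N(j)=\frac{\min(j,\ln N)}{j^2},
\end{equation}
and this bound is attained for $2\le j\le N^{1/4}$. The factor $j^{-2}$ is due to the jumps of the density of $\eta_t$ at the ends of its support, which the hypotheses of \cite{BOV} impose. The logarithm is due to patterns whose extreme values are visited rarely, and these require a long period.

\subsection{Elements of comparison}

\subsubsection{Backfitting}
The convergence of backfitting is studied in \cite{Buj,Mam}, and over-relaxation is used to speed it up in \cite{Luo}. In a partially linear model, the limit of the iteration can also be computed directly with $p+1$ smoothings (see \cite{Spec}). The closest counting result that we know is due to Zou and Ding \cite{Zou}. For additive Gaussian processes, they give a lower bound of order $n\ln n$ for plain backfitting, and a multigrid variant which needs $O(\ln n)$ iterations. Their lower bound concerns one algorithm. Ours holds for all linear accelerations, and meets the upper bound with the same leading constant.

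\subsubsection{Linear solvers}
The algorithm which attains (\ref{kn}) is not new. It is GMRES \cite{Saad}, which on linear problems is essentially Anderson acceleration \cite{Walk}. Superlinear convergence for compact perturbations of the identity is proved in \cite{Win} for conjugate gradients and in \cite{Mor} for GMRES, and we use the inequality of \cite{Mor}. Lower bounds through polynomials go back to \cite{Nem}. For randomized solvers, the recent bounds of \cite{Der,Sha} are in terms of the condition number, and are proportional to the logarithm of the inverse accuracy. Their hard matrices are chosen freely, and by our upper bound such behaviour does not occur in the models considered here.

Our contribution is to find how slowly the spectrum can decay in model (\ref{model}), to build seasonal patterns for which the decay is slowest, and to show that they remain hard for the random, non symmetric matrix computed from the sample.

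\subsubsection{Scope of the results}
\begin{itemize}
\item The lower bounds count sweeps. They do not apply to estimators which use the data in another way.
\item The exact constant is obtained for linear accelerations. For arbitrary randomized solvers which are given no preferred basis, we obtain the order $\ln n/\ln\ln n$ when $N\ge(\ln n)^3$, but not the constant.
\item The models vary with $n$, and the results hold in probability. Compared with \cite{BOV}, we ask in addition for a Lipschitz input density and for a nonnegative kernel with light tails.
\end{itemize}

\section{The sweeps and their accelerations}\label{schemes}

Put $\phi_t=(X_{t-1},\ldots,X_{t-p})^\top$. We observe $(X_t,\phi_t,e_t)$ for $1\le t\le n$, and sums over dates run over this range. The number $p$ of lags is known, and $a_p$ may vanish. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

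Given a kernel $K$ and a bandwidth $h$, let $K_h=h^{-1}K(\cdot/h)$ and $\Sigma_n=\sum_t\phi_t\phi_t^\top$. A sweep starting from $\vartheta\in\R^p$ computes
$$
\hat b_\vartheta(e)=\frac{\sum_t(X_t-\phi_t^\top\vartheta)K_h(e-e_t)}{\sum_tK_h(e-e_t)},
\qquad
F_n(\vartheta)=\Sigma_n^{-1}\sum_t\phi_t\big(X_t-\hat b_\vartheta(e_t)\big).
$$
Thus $F_n(\vartheta)=A_n\vartheta+c_n$, where $c_n=F_n(0)$ and
\begin{equation}\label{An}
A_n=\Sigma_n^{-1}\sum_t\phi_t\hat R(e_t)^\top,\qquad
\hat R(e)=\frac{\sum_t\phi_tK_h(e-e_t)}{\sum_tK_h(e-e_t)} .
\end{equation}
The backfitting estimator is the fixed point $\hat\theta_n=(I-A_n)^{-1}c_n$. It can be approached from $\vartheta_0=0$ in several ways.
\begin{itemize}
\item The \emph{plain iteration} of \cite{BOV} takes $\vartheta_j=F_n(\vartheta_{j-1})$.
\item A \emph{linear acceleration} takes for $\vartheta_j$ any linear combination of the vectors $F_n(\vartheta_0),\ldots,F_n(\vartheta_{j-1})$. The coefficients may depend on all the data, and even on the true model. This covers over-relaxation, momentum, Chebyshev and Anderson acceleration. After $k$ sweeps, $\vartheta_k$ belongs to
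$$
\CK_k=\Span\{c_n,A_nc_n,\ldots,A_n^{k-1}c_n\}.
$$
\item \emph{GMRES} is the linear acceleration which computes $c_n,\ldots,A_n^kc_n$ with $k+1$ sweeps, and returns the minimizer $\vartheta_k^*$ of $|F_n(\vartheta)-\vartheta|$ over $\CK_k$.
\end{itemize}

\section{Main results}

\subsection{Hypotheses}\label{hyp}

Fix $0<\gamma\le1$ and $\Lambda\ge128$. Let $\CM(\bar p,\bar T)$ be the class of models (\ref{model}) with $p\le\bar p$ which satisfy $\mathcal H_1$--$\mathcal H_5$ below.
\begin{itemize}
\item $\mathcal H_1$: \underline{Seasonal pattern}. The sequence $(s_t)$ has period $T\le\bar T$, and $|s_t|\le\Lambda$. The value $T=\infty$, meaning no periodicity, is allowed if $\bar T=\infty$.
\item $\mathcal H_2$: \underline{Noises}. The sequences $(\eta_t)$ and $(\varepsilon_t)$ are i.i.d., centred and independent of each other, with $\E\varepsilon_t^2=1$ and $|\varepsilon_t|\le\Lambda$.
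\item $\mathcal H_3$: \underline{Input density}. The density $f$ of $\eta_t$ vanishes outside $[-\frac12,\frac12]$. On this interval it is $\Lambda$-Lipschitz, with values in $[1/\Lambda,\Lambda]$.
\item $\mathcal H_4$: \underline{Uniform stability}. We have $\sum|a_j|\le\Lambda$ and $(1-\sum a_jz^j)^{-1}=\sum_{j\ge0}g_jz^j$, with $\sum|g_j|\le\Lambda$.
\item $\mathcal H_5$: \underline{Functions}. We have $|b|\le\Lambda$, $|b(e)-b(e')|\le\Lambda|e-e'|^\gamma$ and $1/\Lambda\le\sigma\le\Lambda$.
\end{itemize}
The process is the causal solution $X_t=\sum_{j\ge0}g_jY_{t-j}$, where $Y_t=b(e_t)+\sigma(e_t)\varepsilon_t$. All asymptotic statements use two further hypotheses.
\begin{itemize}
\item $\mathcal H_6$: \underline{Smoother}. The kernel is a fixed continuous probability density with $K(0)>0$ and $\sup_x e^{|x|}K(x)<\infty$. The bandwidth is $h=n^{-\kappa+o(1)}$, with $0<\kappa<1$.
\item $\mathcal H_7$: \underline{Growth}. The bounds $\bar p$ and $\bar T$ depend on $n$, with $\bar p=n^{o(1)}$ and $N=\min(\bar p,\bar T)\to\infty$.
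\end{itemize}
The length of the support in $\mathcal H_3$ is only a choice of unit. The letters $c$ and $C$ denote positive constants which do not depend on $n$, $\bar p$, $\bar T$ or on the model in the class. We write \emph{w.h.p.} for ``with probability tending to one, uniformly over the models under consideration''. Finally, we put
$$
r_*=\min\{\gamma\kappa,(1-\kappa)/2\}.
$$
For the bandwidth recommended in \cite{BOV}, $r_*=\gamma/(2\gamma+1)$.

\subsection{The fixed point and the population matrix}

Let $\mu_t=\E\phi_t$ and $q(e)=n^{-1}\sum_tf(e-s_t)$. On the set $\{q>0\}$, define
$$
R(e)=\frac1{nq(e)}\sum_t\mu_tf(e-s_t).
$$
The deterministic counterpart of $A_n$ is
$$
A=M^{-1}B,\qquad M=\frac1n\sum_t\E\phi_t\phi_t^\top,\qquad B=\int R(e)R(e)^\top q(e)\,de .
$$
For a fixed model, the convergence of $A_n$ is Lemma 8 of \cite{BOV}. We need a version in which $q$ is not bounded away from zero.

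\begin{Lem}\label{approx}
Let $\rho<r_*$. Over $\CM(\bar p,\bar T)$, w.h.p., $\|\Sigma_n^{-1}\|\le C/n$, $\|(I-A_n)^{-1}\|\le Cp$ and
$$
\|A_n-A\|+|\hat\theta_n-\theta|+\frac1n\sum_t|\hat b_{\hat\theta_n}(e_t)-b(e_t)|\le n^{-\rho}.
$$
\end{Lem}
All proofs are gathered in the Appendix.

\subsection{Analysis of the spectrum}

Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $A$, completed by zeros. They are the squared uncentred canonical correlations between $\phi_t$ and the functions of $e_t$, at a uniformly drawn date $t$.

\begin{Theo}\label{spectrum}
Let $N=\min(\bar p,\bar T)\ge3$, and let $\Psi_N$ be given by (\ref{Psi}).

(i) For every model of $\CM(\bar p,\bar T)$ and every $n$,
$$
\lambda_1\le1-c/p,\qquad \lambda_j\le C\,\Psi_N(j)\quad(j\ge1),\qquad\lambda_j=0\quad(j>N).
$$

(ii) If $N$ is large enough and $2\le j\le N^{1/4}$, some model of $\CM(\bar p,\bar T)$ has $\lambda_j\ge c\,\Psi_N(j)$ whenever $n$ is a multiple of its period.
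\end{Theo}

\subsection{The optimal number of sweeps}

\begin{Theo}\label{main}
Assume $\mathcal H_6$ and $\mathcal H_7$. Fix $r>0$ and $0<\delta<1$, and define $k_n$ by (\ref{kn}).

(i) Over $\CM(\bar p,\bar T)$, w.h.p., GMRES with $\lfloor(1+\delta)k_n\rfloor$ sweeps returns a vector $\vartheta$ such that $|\vartheta-\hat\theta_n|\le n^{-r}$.

(ii) There is a sequence of models in $\CM(\bar p,\bar T)$ for which, w.h.p.,
$$
|\vartheta-\hat\theta_n|>n^{-r}\qquad\hbox{for all }\vartheta\in\CK_k\hbox{ and all }k\le(1-\delta)k_n .
$$
Hence no linear acceleration reaches the accuracy $n^{-r}$ within $(1-\delta)k_n$ sweeps.
\end{Theo}

At accuracies coarser than the statistical error, stopping early does not help to estimate or to forecast.

\begin{Cor}\label{stat}
If $r<r_*$, both parts of Theorem \ref{main} remain true when $|\vartheta-\hat\theta_n|$ is replaced by any one of
$$
|\vartheta-\theta|,\qquad
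\frac1n\sum_t|\hat b_\vartheta(e_t)-b(e_t)|,\qquad
\frac1n\sum_t\big|\phi_t^\top(\vartheta-\theta)+\hat b_\vartheta(e_t)-b(e_t)\big| .
$$
\end{Cor}
The last quantity compares the retroactive predictions, from which \cite{BOV} builds forecasting intervals, with the optimal predictions.

\begin{remm}
If $N\ge\ln n$ and $\ln\ln N/\ln\ln n\to\tau\in[0,1]$, then
$$
k_n\sim\frac r{2-\tau}\,\frac{\ln n}{\ln\ln n}.
$$
The constant is $r/2$ for $N=\ln n$, it is $2r/3$ for $N=e^{\sqrt{\ln n}}$, and it is $r$ for $N=n^{1/\ln\ln n}$. So, beyond $\bar T=\ln n$, a longer period can at most double the optimal number of sweeps asymptotically, even if periodicity is dropped altogether.
\end{remm}

The plain iteration is much slower.

\begin{Prop}\label{plain}
In the setting of Theorem \ref{main}, the plain iteration satisfies $|\vartheta_k-\hat\theta_n|\le n^{-r}$ for $k\ge Cr\bar p\ln n$, w.h.p. over $\CM(\bar p,\bar T)$. For a sequence of models of period $2$ in this class, w.h.p., the inequality fails for all $k\le(1-\delta)r\bar p\ln n$.
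\end{Prop}

\subsection{Extension to randomized solvers}

One might hope to save sweeps by probing $F_n$ in new directions. Call \emph{solver} any randomized algorithm which evaluates a map of $\R^p$ at $k$ adaptively chosen points, and then returns a vector $x$. We hide the basis from the solver by giving it the map $x\mapsto OF_n(O^\top x)$, where $O$ is a uniformly distributed orthogonal matrix, independent of everything else. Its error is $|O^\top x-\hat\theta_n|$. If the solver commutes in law with orthogonal changes of coordinates, this error has the same law as when it runs on $F_n$ itself. This is the case for block Krylov methods with Gaussian starting vectors.

\begin{Theo}\label{random}
In the setting of Theorem \ref{main}, suppose that $N\ge(\ln n)^3$. There is a sequence of models in $\CM(\bar p,\bar T)$ on which every solver making at most
$$
(1-\delta)\,\frac r6\,\frac{\ln n}{\ln\ln n}
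$$
evaluations has an error larger than $n^{-r}$, w.h.p.
\end{Theo}

\section{Three examples}\label{examples}

In all the examples, $\eta_t$ is uniform on $[-\frac12,\frac12]$, $\varepsilon_t$ is uniform on $[-\sqrt3,\sqrt3]$, $\sigma=1$, and $b$ is Lipschitz. The parameter $\theta$ will be small. These models satisfy $\mathcal H_1$--$\mathcal H_5$, as well as the model assumptions of \cite{BOV}. We denote by $A^\circ$ the value of $A$ when $\theta=0$ and $n$ is a multiple of $T$.

\subsection{The alternating pattern}\label{alternating}
Take $s_t=(-1)^t$ and $b(e)=\max(-1,\min(1,2e))$, so that $b(e_t)=(-1)^t$. With $v=p^{-1/2}((-1)^j)_{j\le p}$, we find at $\theta=0$ that $M=I+pvv^\top$ and $B=pvv^\top$. Hence
$$
A^\circ=\frac p{p+1}\,vv^\top .
$$
In this example we put $V=\R v$. It is hard for the plain iteration only.

\subsection{The flat and geometric patterns}
The idea is to let the seasonal pattern play two separate roles. Its coarse position determines the mean of $X_t$, and makes the mean lag vectors orthogonal. Its fine position determines the spectrum.

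Let $T$ be a large prime with $T\equiv3\pmod4$, and let $p=T$. Following Paley \cite{Pal}, put $z_t=1$ if $t$ is a square modulo $T$, zero included, and $z_t=-1$ otherwise. Let
$$
x_t=z_t+z_*,\qquad z_*=(\sqrt{T+1}-1)/T .
$$
List the $T$ phases (the dates modulo $T$) so that the $(T-1)/2$ phases with $z_t=-1$ come first. Choose $m\ge2$ integers $0<W_1<\cdots<W_m<T$, one of which, $W_{i_0}$, equals $(T-1)/2$. Let $S_i$ be the set of the first $W_i$ phases, and define
$$
s_t=\sum_{i:\ t\notin S_i}d_i,\qquad d_{i_0}=\frac14,\qquad d_i=\frac1{4m}\quad(i\ne i_0).
$$
Then $0\le s_t\le\frac12$. Put $\bar s=\sum_{i<i_0}d_i$. The interval $]\bar s+\frac12,\bar s+\frac34[$ is contained in the support of $e_t$ when $z_t=1$, and is disjoint from it when $z_t=-1$. Let $b$ be the constant $z_*-1$ plus the symmetric tent of area $2$ on this interval, which has height $16$ and slope $128$. Then
\begin{equation}\label{mean}
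\E\,b(e_t)=x_t .
\end{equation}
We use two choices of the $W_i$.
\begin{enumerate}
\item The \emph{flat pattern}: $m=T-1$ and $W_i=i$.
\item The \emph{geometric pattern}: $m^4\le2T$ and
$$
W_i=\Big\lfloor\frac{T-1}2\,e^{-(m-i)\alpha}\Big\rfloor,\qquad\alpha=\min\Big(1,\frac{\ln T}{2m}\Big).
$$
\end{enumerate}

\begin{Lem}\label{structure}
For both patterns, $A^\circ$ is symmetric. There are an invariant subspace $V$ with orthonormal basis $v_1,\ldots,v_m$, a number $\omega\in[c,1]$, and a number $\lambda$ with
$$
\lambda\asymp T^{-2}\quad\hbox{(flat)},\qquad\lambda\asymp\Psi_T(m)\quad\hbox{(geometric)},
$$
such that the following holds.

(i) The eigenvalues of $A^\circ$ lie in $[\lambda,\omega/2]$ on $V$, and in $\{0,\omega\}$ on $V^\perp$.

(ii) The operator $J=\lambda(A^\circ|_V)^{-1}$ is tridiagonal in the basis $(v_i)$, and $\|J\|\le1$.

(iii) We have $\prod_{i<m}|J_{i,i+1}|\ge c^m$. For the flat pattern, the product over any $k$ consecutive indices in $[T/4,3T/4]$ is at least $c^k/m$.
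\end{Lem}

\section{Appendix: Proofs}

\subsection{Preliminaries about $M$ and $B$}

We have $|X_t|\le C$, so that $\|M\|\le Cp$. For $v\in\R^p$,
$$
v^\top\phi_t=\sum_{j\ge1}(v*g)_jY_{t-j},
$$
where the $Y_t$ are independent with variances at least $\Lambda^{-2}$. Convolving $v*g$ with $(1,-a_1,\ldots,-a_p)$ gives back $v$. Hence $|v|\le(1+\Lambda)|v*g|$, and $\mathrm{Var}(v^\top\phi_t)\ge c|v|^2$.

Put $y_t=v^\top\mu_t$ and $\|y\|^2=n^{-1}\sum_ty_t^2$. We obtain
\begin{equation}\label{forms}
v^\top Mv\ge\|y\|^2+c|v|^2,\qquad
v^\top Bv=\int\Big(\frac1n\sum_ty_tf(e-s_t)\Big)^2\frac{de}{q(e)}\le\|y\|^2,
\end{equation}
the last step by the Cauchy--Schwarz inequality. Here and below, integrals in $e$ are over the bounded set $\{q>0\}$. Thus $M-B\ge cI$, which gives
\begin{equation}\label{gap}
\lambda_1\le1-c/p,\qquad\|(I-A)^{-1}\|=\|(M-B)^{-1}M\|\le Cp .
\end{equation}

\subsection{Proof of Lemma \ref{approx}}

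\subsubsection{The matrix $A_n$}
Replacing $(\eta_u,\varepsilon_u)$ by an independent copy changes $X_t$ by at most $C|g_{t-u}|$, where $g_j=0$ for $j<0$. The coordinates of $R$ are bounded. So any given entry of
$$
n^{-1}\Sigma_n\qquad\hbox{or}\qquad n^{-1}\sum_t\phi_tR(e_t)^\top
$$
changes by at most a number $\ell_u$, with $\sup_u\ell_u\le C/n$ and $\sum_{u\in\Z}\ell_u\le C$. By the Efron--Stein inequality, its variance is at most $C/n$. The two matrices have means $M$ and $B$, because $\phi_t$ is independent of $e_t$.

We now compare $\hat R$ with $R$. Fix a coordinate $i$, and put
$$
\hat q(e)=\frac1n\sum_tK_h(e-e_t),\qquad\hat\mu(e)=\frac1n\sum_tX_{t-i}K_h(e-e_t),
$$
and $Z=|\hat\mu-qR_i|+|\hat q-q|$. With $f_t(e)=\E K_h(e-e_t)\le\Lambda$,
\begin{align*}
\hat\mu(e)-q(e)R_i(e)={}&\frac1n\sum_tX_{t-i}\big(K_h(e-e_t)-f_t(e)\big)+\frac1n\sum_t(X_{t-i}-\E X_{t-i})f_t(e)\\
&+\frac1n\sum_t(\E X_{t-i})\big(f_t(e)-f(e-s_t)\big).
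\end{align*}
The first term is a sum of martingale differences, with variance at most $C/(nh)$. The second has variance at most $C/n$, as above. The third has $L^1$ norm at most $Ch$, since $f$ has bounded variation. The function $\hat q-q$ is treated in the same way, whence
$$
\int\E Z(e)\,de\le C\big((nh)^{-1/2}+h\big).
$$

Since $K\ge0$, we have $|\hat R_i|\le C$. The identity
$$
q(\hat R_i-R_i)=\hat\mu-qR_i+\hat R_i(q-\hat q)
$$
then gives $|\hat R_i-R_i|\le CZ/q$ at every $e_t$. Let $Z^{(t)}$ be $Z$ computed after replacing $\eta_t$ by an independent copy. It has the law of $Z$, it is independent of $e_t$, and $\sup|Z-Z^{(t)}|\le C/(nh)$. Therefore
\begin{align*}
\frac1n\sum_t\E|\hat R_i(e_t)-R_i(e_t)|
&\le\frac Cn\sum_t\int\Big(\E Z(e)+\frac1{nh}\Big)\frac{f(e-s_t)}{q(e)}\,de\\
&\le C\big((nh)^{-1/2}+h\big),
\end{align*}
because the average over $t$ cancels the denominator.

Every fixed power of $p$ is $n^{o(1)}$. Markov's inequality and (\ref{An}), (\ref{forms}), (\ref{gap}) now give the assertions on $\Sigma_n$, $A_n$ and $(I-A_n)^{-1}$.

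\subsubsection{The fixed point}
Write $\hat b_\theta(e_t)=\sum_uw_{tu}Y_u$, where the $w_{tu}$ are the kernel weights. By $\mathcal H_6$, the weights with $|e_t-e_u|>2h\ln n$ add up to at most $C/n$. Hence
$$
\Big|\sum_uw_{tu}b(e_u)-b(e_t)\Big|\le C(h\ln n)^\gamma+C/n .
$$
Cut the line into intervals of length $ch$, with $c$ such that $K\ge K(0)/2$ on $[-c,c]$. Let $n_t$ be the number of inputs in the interval containing $e_t$. Given the inputs, $\sum_uw_{tu}\sigma(e_u)\varepsilon_u$ is centred, with variance at most $C\max_uw_{tu}\le C/n_t$. Since $\sum_t1/n_t\le C/h$, it follows that
$$
\frac1n\sum_t\E|\hat b_\theta(e_t)-b(e_t)|\le n^{-r_*+o(1)} .
$$
Next,
$$
\hat\theta_n-\theta=(I-A_n)^{-1}\Sigma_n^{-1}\sum_t\phi_t\big(\sigma(e_t)\varepsilon_t+b(e_t)-\hat b_\theta(e_t)\big),
$$
and the martingale $\sum_t\phi_t\sigma(e_t)\varepsilon_t$ has second moment at most $Cnp$. This bounds $\hat\theta_n-\theta$. Finally $|\hat b_{\hat\theta_n}-\hat b_\theta|\le C\sqrt p\,|\hat\theta_n-\theta|$ at every $e_t$. \qed

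\subsection{Proof of Lemma \ref{structure}}

\subsubsection{Reduction to the overlaps of the supports}
Since $T\equiv3\pmod4$, the quadratic Gauss sums equal $\pm\mathrm i\sqrt T$. So the discrete Fourier transform of $(x_t)$ equals $1\pm\mathrm i\sqrt T$ at each nonzero frequency, and it equals $1+Tz_*=\sqrt{T+1}$ at zero. Its modulus being constant, the circulant matrix
$$
U=\big(x_{t-j}/\sqrt{T+1}\big)_{1\le j,t\le T}
$$
is orthogonal.

When $\theta=0$ the $X_t$ are independent, and by (\ref{mean}) the vector $\mu_t$ is $\sqrt{T+1}$ times the $t$-th column of $U$. Let $\bar v\in[1,C]$ be the average of $\mathrm{Var}X_t$ over a period. Then
$$
M=\Big(\frac{T+1}T+\bar v\Big)I,\qquad B=\frac{T+1}T\,UGU^\top,\qquad
G_{tu}=\int\frac{f(e-s_t)f(e-s_u)}{\sum_{l=1}^Tf(e-s_l)}\,de .
$$
Hence $A^\circ=\omega\,UGU^\top$ with $\omega\in[c,1]$. The $G_{tu}$ are the overlap coefficients which appear in the proof of Lemma 11 of \cite{BOV}.

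For a set $S$ of phases, let $P_S$ be the orthogonal projector on its indicator vector $\mathbf 1_S$, and let $P_{\rm all}$ correspond to the full set. As $f$ is uniform, $G=\int P_{S(e)}\,de$, where $S(e)$ is the set of phases whose support contains $e$. The set $S(e)$ equals $S_i$ on an interval of length $d_i$, its complement $S_i^c$ on another interval of length $d_i$, and the full set on an interval of length $1-\sum d_i$.

Let $u_i$ be the unit vector along $\mathbf 1_{S_i}-(W_i/T)\mathbf 1$. Then $P_{S_i}+P_{S_i^c}=P_{\rm all}+u_iu_i^\top$, and a direct computation gives
\begin{equation}\label{G}
G=P_{\rm all}+\sum_{i=1}^md_iu_iu_i^\top,\qquad
u_i^\top u_j=e^{-|\tau_i-\tau_j|},\qquad\tau_i=\frac12\ln\frac{W_i}{T-W_i}.
\end{equation}
Let $V$ be the span of the $Uu_i$. The eigenvalues of $A^\circ$ on $V^\perp$ belong to $\{0,\omega\}$, and those on $V$ are at most $\omega\sum d_i\le\omega/2$.

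\subsubsection{The tridiagonal inverse}
The Gram matrix $\Gamma=(e^{-|\tau_i-\tau_j|})$ is the covariance of the standardized Brownian bridge, familiar from \cite{And}. Its inverse is tridiagonal, a classical fact about Gauss--Markov sequences which is also used in \cite{Zou}. Explicitly, with $\Delta_i=\tau_{i+1}-\tau_i$,
$$
y^\top\Gamma^{-1}y=y_1^2+\sum_{i<m}\frac{(y_{i+1}-e^{-\Delta_i}y_i)^2}{1-e^{-2\Delta_i}} .
$$
Suppose that $\Delta\le\Delta_i\le2$ for all $i$. Then $\|\Gamma^{-1}\|\le C/\Delta$, and the off-diagonal entries of $\Gamma^{-1}$ have moduli $1/(2\sinh\Delta_i)\ge c/\Delta_i$.

Apply the polar decomposition to the matrix with columns $\sqrt{d_i}\,Uu_i$. It shows that $A^\circ|_V$ has the matrix $(\omega\sqrt{d_id_j}\,\Gamma_{ij})$ in some orthonormal basis of $V$. The inverse of this matrix is tridiagonal, with norm at most $Cm/\Delta$. So (i) and (ii) hold with $\lambda=c\Delta/m$, and
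\begin{equation}\label{off}
|J_{i,i+1}|\ge c\,\frac{\Delta}{\Delta_i}\cdot\frac1{4m\sqrt{d_id_{i+1}}}.
\end{equation}
The last factor equals $1$, except for at most two indices where it equals $m^{-1/2}$.

$\bullet$ For the flat pattern, $2/T\le\Delta_i\le1/\min(i,T-1-i)$, and we take $\Delta=2/T$. Then $\prod_{i<m}(\Delta/\Delta_i)\ge c^m$ by Stirling's formula, and $\Delta/\Delta_i\ge c$ for $i\in[T/4,3T/4]$.

$\bullet$ For the geometric pattern and large $T$, all the $W_i$ exceed $\sqrt T/3$. Rounding thus lowers $\ln W_i$ by at most $3/\sqrt T$, which is less than $\alpha/2$ because $m^4\le2T$. Hence $\ln(W_{i+1}/W_i)\in[\alpha/2,3\alpha/2]$. For $w\le T/2$, the derivative of $\frac12\ln\frac w{T-w}$ with respect to $\ln w$ lies in $[\frac12,1]$. So $\alpha/4\le\Delta_i\le3\alpha/2$, and we take $\Delta=\alpha/4$.

In both cases $\lambda$ has the stated order, and (\ref{off}) gives (iii). \qed

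\subsection{Proof of Theorem \ref{spectrum}}

For (ii), take a prime $T\equiv3\pmod4$ in $[N/2,N]$. Here and below, such primes exist by the prime number theorem for arithmetic progressions. Then apply Lemma \ref{structure} to the geometric pattern with $m=j$ and $\theta=0$.

We turn to (i). The bound on $\lambda_1$ is in (\ref{gap}). The range of $B$ lies in the span of the $T$-periodic sequence $(\mu_t)$, so its dimension is at most $N$. For each $j\le N$ we shall find a subspace of codimension at most $Cj$ on which
\begin{equation}\label{goal}
v^\top Bv\le C\,\Psi_N(j)\,v^\top Mv .
\end{equation}
By the min-max principle, this bounds the eigenvalues of index larger than $Cj$ by $C\Psi_N(j)$. Multiplying $j$ by a constant changes $\Psi_N(j)$ by a bounded factor, and all the eigenvalues are at most $1$. So (i) will follow.

\subsubsection{A partition adapted to the seasonal pattern}
Let $\nu$ be the empirical law of $s_1,\ldots,s_n$, and put $\alpha=(\ln N)/j$. Cut $[-\Lambda,\Lambda]$ into a bounded number of closed blocks of length at most $\frac12$. In each block $\mathcal B$, mark the two ends and a grid of mesh at most $1/j$.

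If $\alpha\le1$, we also mark quantiles. For each level $w_i=N^{-3}(1+\alpha)^i\le\nu(\mathcal B)$, $i\ge0$, mark the smallest $x$ with $\nu(\mathcal B\cap\,]-\infty,x])\ge w_i$ and the largest $x$ with $\nu(\mathcal B\cap[x,\infty[\,)\ge w_i$.

There are at most $Cj$ marked points. Call \emph{cells} these points and the open intervals between them.

Suppose that $\alpha\le1$, and let $I\subset\mathcal B$ be an open cell. Let $\nu_-$ and $\nu_+$ be the masses of the parts of $\mathcal B$ to the left and to the right of $I$. Since $I$ contains no marked point, no level lies in $]\nu_-,\nu_-+\nu(I)[$. Consequently,
$$
\hbox{either}\quad\nu(I)\le\alpha\nu_-\qquad\hbox{or}\quad\nu_-+\nu(I)\le N^{-3},
$$
and the same holds with $\nu_+$. Call $I$ \emph{regular} if $\nu(I)\le\alpha\min(\nu_-,\nu_+)$, and \emph{exceptional} otherwise. Each exceptional cell has mass at most $N^{-3}$, and together they have mass at most $CN^{-3}$.

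\subsubsection{Bounding the quadratic form}
With $y_t=v^\top\mu_t$, impose $\sum_{t:s_t\in I}y_t=0$ for every cell $I$. These are at most $Cj$ linear conditions on $v$. Put
$$
\psi_I(e)=\frac1n\sum_{t:s_t\in I}y_tf(e-s_t),\qquad E_I=\frac1n\sum_{t:s_t\in I}y_t^2,\qquad\Omega_e=[e-\tfrac12,e+\tfrac12].
$$
Then $v^\top Bv=\int(\sum_I\psi_I)^2/q$, and $q(e)\ge\nu(\Omega_e)/\Lambda$. The term $\psi_I(e)$ vanishes if $I$ is a point or if $I$ misses $\Omega_e$. Two kinds of cells remain.

$\bullet$ If $I\subset\Omega_e$, then $f(e-\cdot)$ varies by at most $\Lambda/j$ on $I$. By the linear conditions, the sum of $|\psi_I(e)|$ over these cells is at most $(\Lambda/j)\,\nu(\Omega_e)^{1/2}\|y\|$.

$\bullet$ At most two open cells contain an end of $\Omega_e$. For each of them, $\psi_I(e)^2\le\Lambda^2\nu(I\cap\Omega_e)E_I$.

It follows that
\begin{equation}\label{split}
v^\top Bv\le\frac{C\|y\|^2}{j^2}+C\sum_{I\ \rm open}E_I\int_{\{e:\ I\ \text{contains an end of}\ \Omega_e\}}\frac{\nu(I\cap\Omega_e)}{\nu(\Omega_e)}\,de .
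\end{equation}
Each domain of integration has measure at most $2/j$, and the ratio is at most $1$. With (\ref{forms}), this proves (\ref{goal}) when $\alpha>1$.

Let now $\alpha\le1$. The window $\Omega_e$ is longer than a block. So, if one of its ends lies in $I\subset\mathcal B$, it contains the whole part of $\mathcal B$ on one side of $I$. For a regular cell, the ratio in (\ref{split}) is therefore at most $\alpha$, and these cells contribute at most $C\alpha\|y\|^2/j$.

For the exceptional cells, recall that $T\le N$ or $p\le N$. If $T\le N$, every atom of $\nu$ has mass at least $1/(2N)>N^{-3}$, so these cells carry no mass. If $p\le N$, then $y_t^2\le CN|v|^2$, and the sum of their $E_I$ is at most $C|v|^2/N^2\le C|v|^2/j^2$. Since $j^{-2}\le\alpha/j=\Psi_N(j)$, (\ref{goal}) follows from (\ref{forms}). \qed

\subsection{Proof of Theorem \ref{main}}

Put $L_n=2\ln\ln n-\ln\ln N$, which lies between $\ln\ln n$ and $2\ln\ln n$ for large $n$. If $k=O(k_n)$, then $k=o(\ln n)$ and $C^k=n^{o(1)}$.

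If $k\sim a\ln n/L_n$ with $a>0$ fixed, then $\ln k\sim\ln\ln n$, so that
$$
-\ln\Psi_N(k)=\max(\ln k,\ 2\ln k-\ln\ln N)\sim L_n .
$$
In this case,
\begin{equation}\label{calc}
\Psi_N(k)^k=n^{-a+o(1)} .
\end{equation}

\subsubsection{The upper bound}
The next inequality is due to Moret \cite{Mor}; we include a short proof. Singular values are denoted by $\mathsf s_1\ge\mathsf s_2\ge\cdots$.

\begin{Lem}\label{moret}
Let $H$ be a $p\times p$ matrix with $I-H$ invertible, let $w\in\R^p$ and $k\le p$. The minimum of $|w-(I-H)x|$ over $x\in\Span\{w,\ldots,H^{k-1}w\}$ is at most
$$
|w|\prod_{j\le k}\mathsf s_j(H)\,\mathsf s_j\big((I-H)^{-1}\big).
$$
\end{Lem}
\begin{proof}
If $w,\ldots,H^kw$ are linearly dependent, the span is invariant and the minimum is zero. Otherwise, orthonormalize them into $w_1,\ldots,w_{k+1}$. The minimum is $|w|$ times the ratio of volumes
$$
\frac{\mathrm{vol}\big(w_1,(I-H)w_1,\ldots,(I-H)w_k\big)}{\mathrm{vol}\big((I-H)w_1,\ldots,(I-H)w_k\big)} .
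$$
By triangularity, the numerator equals
$$
\prod_{j\le k}|w_{j+1}^\top Hw_j|=\big|\det(w_{i+1}^\top Hw_j)_{i,j\le k}\big|\le\prod_{j\le k}\mathsf s_j(H).
$$
The denominator is at least the product of the $k$ smallest singular values of $I-H$.
\end{proof}

Let $k=\lfloor(1+\delta)k_n\rfloor-1$. If $k\ge p$, then $\vartheta_k^*=\hat\theta_n$, so we suppose that $k<p$. Put $\tilde A_n=M^{1/2}A_nM^{-1/2}$ and $\rho=r_*/2$. By Lemma \ref{approx}, w.h.p., $\tilde A_n$ is within $n^{-\rho}$ of the symmetric matrix $M^{-1/2}BM^{-1/2}$. Hence
\begin{equation}\label{sing}
\mathsf s_j(\tilde A_n)\le\lambda_j+n^{-\rho},\qquad
\mathsf s_j\big((I-\tilde A_n)^{-1}\big)\le(1-\lambda_j-n^{-\rho})^{-1}.
\end{equation}
By Theorem \ref{spectrum}, the last bound is at most $Cp$ for all $j$. As $\lambda_j\le C/j$, it is at most $2$ except for a bounded number of indices.

Apply Lemma \ref{moret} to $\tilde A_n$ and $w=M^{1/2}c_n$. The norms of $c_n$, $M^{\pm1/2}$ and $(I-A_n)^{-1}$ are at most $n^{o(1)}$, so
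$$
|\vartheta_k^*-\hat\theta_n|\le n^{o(1)}\prod_{j\le k}(\lambda_j+n^{-\rho}).
$$
If $k_n=N$, the number $k-N$ of factors equal to $n^{-\rho}$ tends to infinity, and the other factors are at most $2$. Otherwise, we use $n^{-\rho}\le j^{-2}$ for $j\le k$, together with $k!\ge(k/e)^k$ and (\ref{calc}):
$$
\prod_{j\le k}(\lambda_j+n^{-\rho})\le\frac{C^k\min(k,\ln N)^k}{k!^2}\le\big(C\Psi_N(k)\big)^k=n^{-(1+\delta)r+o(1)} .
$$
In both cases $|\vartheta_k^*-\hat\theta_n|\le n^{-r-c}$ w.h.p., which proves (i).

\subsubsection{Two lemmas for the lower bound}\label{twolemmas}
For a polynomial $Q$, let $\|Q\|_1$ be the sum of the moduli of its coefficients.

\begin{Lem}\label{poly}
Let $J$ be symmetric and tridiagonal in an orthonormal basis $v_1,\ldots,v_m$, with $\|J\|\le1$. If $a+k\le m$ and $\deg Q\le k$, then
$$
|Q(J)v_a|\ge2^{-k-1}\|Q\|_1\prod_{i=a}^{a+k-1}|J_{i,i+1}| .
$$
\end{Lem}
\begin{proof}
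Call $\beta$ the product, which we may suppose positive. If $\pi$ is monic of degree $j\le k$, the coordinate of $\pi(J)v_a$ on $v_{a+j}$ is $\prod_{i=a}^{a+j-1}J_{i,i+1}$. Hence $|\pi(J)v_a|\ge\beta$.

Let $\pi_0,\ldots,\pi_k$ be the monic orthogonal polynomials of the spectral measure of $J$ at $v_a$. Their zeros lie in $[-1,1]$, so $\|\pi_j\|_1\le2^j$. Write $Q=\sum_j\alpha_j\pi_j$. By orthogonality, $|\alpha_j|\beta\le|Q(J)v_a|$, and it remains to sum over $j$.
\end{proof}

From now on, we fix $0<\rho<\frac12\min(\delta r,r_*)$ and put $\zeta=n^{-\rho}$. We write $O^*(x)$ for a quantity of norm at most $xn^{o(1)}$, with a deterministic $o(1)$.

The sampling error in $A_n$ can be much larger than the target $n^{-r}$. The next lemma deals with this by providing an exact relation for $A_n$.

\begin{Lem}\label{transfer}
Consider one of the three examples, with $p=n^{o(1)}$ and $|\theta|\le p\zeta$. Let $\Pi^\circ$ be the orthogonal projector on $V$. Then, w.h.p., $|\hat\theta_n-\theta|\le\zeta^2$, and there are linear maps $\Pi:\R^p\to V$ and $H:V\to V$ such that
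$$
\Pi A_n=H\Pi,\qquad\Pi=\Pi^\circ+O^*(\zeta),\qquad H=A^\circ|_V+O^*(\zeta).
$$
\end{Lem}
\begin{proof}
We have $\sum|a_j|=O^*(\zeta)$. So $\mathcal H_4$ holds for large $n$, and $X_t=Y_t+O^*(\zeta)$ uniformly. Each phase has frequency $(1+O(T/n))/T$ in the sample. It follows from the definitions that $A=A^\circ+O^*(\zeta)$. Lemma \ref{approx}, applied with $2\rho$, gives the bound on $\hat\theta_n$ and $A_n=A^\circ+O^*(\zeta)$.

By Section \ref{alternating} or Lemma \ref{structure}(i), some circle centred on the real axis, of bounded radius, encloses exactly the eigenvalues of $A^\circ|_V$ and stays at distance at least $n^{-o(1)}$ from the spectrum of $A^\circ$. Let
$$
\mathsf P=\frac1{2\pi\mathrm i}\oint(z-A_n)^{-1}dz
$$
along this circle. This is a real projector which commutes with $A_n$, and the resolvent identity gives $\mathsf P=\Pi^\circ+O^*(\zeta)$. The restriction $\Pi_1$ of $\Pi^\circ$ to the range of $\mathsf P$ is thus a bijection onto $V$, and it moves unit vectors by $O^*(\zeta)$. Take $\Pi=\Pi^\circ\mathsf P$ and $H=\Pi^\circ A_n\Pi_1^{-1}$.
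\end{proof}

For the flat and geometric patterns, $\lambda=n^{-o(1)}$. So $H$ is invertible, and $J_n=\lambda H^{-1}$ satisfies $J_n^j=J^j+O^*(\zeta)$ uniformly in $j\le\ln n$. In particular $\|J_n^j\|\le2$.

Let $k\le\ln n$. To a polynomial $P$ of degree at most $k$, associate the polynomial $Q(x)=x^kP(\lambda/x)$. Then, uniformly in $P$,
\begin{equation}\label{key}
J_n^k\,\Pi\,P(A_n)=Q(J_n)\,\Pi=Q(J)\,\Pi^\circ+O^*(\zeta\|Q\|_1).
\end{equation}
Since $\lambda\le1$, we also have
\begin{equation}\label{norm}
\|Q\|_1\ge|Q(\lambda)|=\lambda^k|P(1)| .
\end{equation}

\subsubsection{The lower bound}
The spaces $\CK_k$ increase with $k$, so it is enough to take $k=\lfloor(1-\delta)k_n\rfloor$. This number tends to infinity.

$\bullet$ If $N\le(\ln n)^4$, use the flat pattern with a prime $T\in[k+2,k/(1-\delta)]$. Then $T\le N$, $\lambda\asymp k^{-2}$ and $L_n\sim2\ln\ln n$.

$\bullet$ If $N>(\ln n)^4$, use the geometric pattern with $m=k+1$ and a prime $T\in[N/2,N]$. Then $\lambda\asymp\Psi_N(k)$, and (\ref{calc}) applies with $a=(1-\delta)r$.

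In both cases $k+1\le m\le Ck$ and
$$
\lambda^k\ge n^{-(1-\delta)r-o(1)} .
$$
By Lemmas \ref{structure}(iii) and \ref{poly}, $|Q(J)v_1|\ge c^k\|Q\|_1$ for all $Q$ of degree at most $k$.

Take $\theta=\zeta v_1$, and let $\vartheta\in\CK_k$. As $c_n=(I-A_n)\hat\theta_n$, we have $\hat\theta_n-\vartheta=P(A_n)\hat\theta_n$, with $\deg P\le k$ and $P(1)=1$. Apply (\ref{key}) to the vector $\hat\theta_n=\zeta(v_1+O^*(\zeta))$. This gives
$$
2\,|\Pi(\hat\theta_n-\vartheta)|\ge\zeta\,\big(c^k-\zeta n^{o(1)}\big)\|Q\|_1 .
$$
Here $c^k=n^{-o(1)}$ dominates the error term. By (\ref{norm}) and the choice of $\rho$, we get w.h.p., for all $\vartheta\in\CK_k$ at once,
\begin{equation}\label{low}
|\Pi(\hat\theta_n-\vartheta)|\ge\zeta\lambda^kn^{-o(1)}\ge n^{-r+\delta r/2}.
\end{equation}
Since $\|\Pi\|\le2$, this proves (ii). \qed

\subsection{Proof of Corollary \ref{stat}}

By Lemma \ref{approx}, the three losses are at most $n^{-r-c}$ at $\vartheta=\hat\theta_n$, w.h.p. Put $u=\vartheta-\hat\theta_n$ and
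$$
\beta_t=\hat b_\vartheta(e_t)-\hat b_{\hat\theta_n}(e_t)=-\hat R(e_t)^\top u .
$$
Both $|\beta_t|$ and $|\phi_t^\top u|$ are at most $C\sqrt p\,|u|$. For GMRES we proved that $|u|\le n^{-r-c}$, so the upper bounds follow.

Conversely,
$$
\Sigma_n^{-1}\sum_t\phi_t\beta_t=-A_nu,\qquad\Sigma_n^{-1}\sum_t\phi_t(\phi_t^\top u+\beta_t)=(I-A_n)u .
$$
So the averages of $|\beta_t|$ and of $|\phi_t^\top u+\beta_t|$ are at least $n^{-o(1)}|A_nu|$ and $n^{-o(1)}|u|$ respectively. Moreover $\lambda\Pi u=J_n\Pi A_nu$, whence $|A_nu|\ge n^{-o(1)}|\Pi u|$. The three lower bounds now follow from (\ref{low}) and the triangle inequality. \qed

\subsection{Proof of Proposition \ref{plain}}

For the plain iteration, $\hat\theta_n-\vartheta_k=A_n^k\hat\theta_n$. By (\ref{gap}) and (\ref{sing}), $\|\tilde A_n\|\le1-c/p$ w.h.p. The error is thus at most $n^{o(1)}e^{-ck/p}$, which is the first assertion.

For the second, take the alternating pattern with $p=\bar p$ and $\theta=\zeta v$. In Lemma \ref{transfer}, $H$ is the scalar $p/(p+1)+O^*(\zeta)$. For $k\le(1-\delta)rp\ln n$, we have $k\zeta n^{o(1)}\to0$, and therefore
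$$
|\Pi(\hat\theta_n-\vartheta_k)|=|H^k\Pi\hat\theta_n|\ge\tfrac12\zeta e^{-k/p}\ge\tfrac12n^{-r+\delta r/2}.
$$
We conclude as before, since $\|\Pi\|\le2$. \qed

\subsection{Proof of Theorem \ref{random}}

We may suppose that the solver makes exactly $k=\lfloor(1-\delta)r\ln n/(6\ln\ln n)\rfloor$ evaluations. Use the flat pattern with a prime $T\in[100k^3,200k^3]$. For large $n$ we have $T\le N$, and
$$
\lambda^k\ge(ck^{-6})^k\ge n^{-(1-\delta)r-o(1)} .
$$
Let $\xi_0,\ldots,\xi_{k+1}$ be independent standard Gaussian vectors of $\R^p$, independent of the noises. W.h.p., all of them have norm at most $p$. Take $\theta=\zeta\xi_0$ if $|\xi_0|\le p$, and $\theta=0$ otherwise. The value of $\xi_0$ will be fixed at the end.

\subsubsection{Reduction to a block Krylov space}
This step is a simple form of the reduction of \cite{Che}, also used in \cite{Der}. Condition on $\xi_0$, on the data and on the randomness of the solver. Let $x_1,\ldots,x_k$ be the queries, and let $x_{k+1}$ be the output.

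We draw $O$ progressively. At each stage it is known on a subspace $E$, initially $\{0\}$, and it is conditionally uniform among the isometries from $E^\perp$ onto $(OE)^\perp$. When $x_j$ is announced, consider its component orthogonal to $OE$. The image of this component under $O^\top$ is uniform on a sphere of $E^\perp$. We realize it as a multiple of the projection of $\xi_j$ on $E^\perp$, and add it to $E$. If $j\le k$, we then add $F_n(O^\top x_j)$ to $E$, and draw its image under $O$ with fresh randomness.

This construction gives $O^\top x_{k+1}$ its correct law. By induction on $j$, this vector belongs to
$$
\mathcal L=\CK_k+\Span\{A_n^l\xi_i:\ 0\le l\le k,\ 1\le i\le k+1\}.
$$
The space $\mathcal L$ does not depend on the solver.

\subsubsection{Distance from $\hat\theta_n$ to $\mathcal L$}
Put $D=(k+1)(k+2)$. Choose $4D$ indices $a$, at mutual distances larger than $2k$, with $[a,a+k]\subset[T/4,3T/4]$. By Lemmas \ref{structure}(iii) and \ref{poly}, there is $\beta=c^k$, with $c<1$, such that $|Q(J)v_a|\ge\beta\|Q\|_1$ for these indices and for $\deg Q\le k$. We claim that, w.h.p.,
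\begin{equation}\label{block}
\Big|\sum_{i=0}^{k+1}Q_i(J)\Pi^\circ\xi_i\Big|\ge\beta^2\sum_{i=0}^{k+1}\|Q_i\|_1
\end{equation}
for all polynomials $Q_i$ of degree at most $k$.

First fix the $Q_i$, with $\sum_i\|Q_i\|_1=1$. The coordinate on $v_a$ of the vector on the left is $\sum_i\xi_i^\top Q_i(J)v_a$. Since $J$ is tridiagonal, these $4D$ centred Gaussian variables depend on disjoint sets of coordinates of the $\xi_i$, so they are independent. Their standard deviations are at least $\beta/(k+2)$. Hence the left side of (\ref{block}) is below $2\beta^2$ with probability at most $(2(k+2)\beta)^{4D}$.

When all $|\xi_i|\le p$, the left side is a $p$-Lipschitz function of the $D$ coefficients for the $\ell^1$ norm. The unit sphere of this norm has a net of mesh $\beta^2/p$ with at most $(3p/\beta^2)^D$ points. The union bound over the net is $\big(48p(k+2)^4\beta^2\big)^D$, which tends to zero because $p=O(k^3)$. This proves (\ref{block}).

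Every $\vartheta\in\mathcal L$ satisfies
$$
\hat\theta_n-\vartheta=P_0(A_n)\hat\theta_n+\zeta\sum_{i=1}^{k+1}P_i(A_n)\xi_i,\qquad\deg P_i\le k,\quad P_0(1)=1 .
$$
Moreover, $\hat\theta_n=\zeta(\xi_0+O^*(\zeta))$ w.h.p. Let $Q_i$ be associated with $P_i$ as in Section \ref{twolemmas}. Relations (\ref{key}), (\ref{norm}) and (\ref{block}) give, w.h.p. and for all $\vartheta\in\mathcal L$,
$$
2\,|\Pi(\hat\theta_n-\vartheta)|\ge\zeta\,\big(\beta^2-\zeta n^{o(1)}\big)\sum_i\|Q_i\|_1\ge\zeta\lambda^kn^{-o(1)}\ge n^{-r+\delta r/2}.
$$
So the distance from $\hat\theta_n$ to $\mathcal L$ exceeds $n^{-r}$ w.h.p. By Fubini's theorem, this remains true for a suitable deterministic value of $\xi_0$ for each $n$. These values define the required models. \qed

\end{document}
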